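# State-Dimension-Free Bandit Control Beyond Linear Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghai, Gupta, Xia, Singh and Hazan (2023) showed that a controller which sees scalar costs and a pseudo-disturbance signal can have regret independent of the state dimension. Their rate is $\widetilde O(T^{2/3})$ for linear dynamics and smooth convex costs. We determine how much of this guarantee survives without linearity and convexity.

For contracting analytic dynamics and analytic costs, both unknown and time-varying, the minimax dimension-free regret is
$$T^{2/3}\exp\Big(\Theta\big((\log T)^{2/3}(\log\log T)^{1/3}\big)\Big).$$
Thus the exponent $2/3$ survives, but the extra factor cannot be made polylogarithmic. The lower bound holds with known dynamics and convex quadratic costs.

If only finitely many derivatives are bounded, the minimax regret becomes $T\exp(-\Theta(\sqrt{\log T}))$. One quadratic coordinate in a known system, with a fixed smooth convex cost, already forces this rate.

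## 1 Introduction

Disturbance-action control (DAC) chooses actions that are linear in past disturbances. When the dynamics are linear and the costs convex, this makes policy search a convex problem. Ghai et al. [11] brought the idea to model-free reinforcement learning by replacing the disturbance with a *pseudo-disturbance*, computed from value functions or a simulator. They proved regret bounds that do not depend on the state dimension $d_x$.

Their model and most of their experiments concern nonlinear systems $x_{t+1}=f(x_t,u_t)+w_t$. Their theorem covers linear $f$, and they set the general case aside as intractable. Once $f$ is nonlinear, the cost of a policy is a nonconvex function of at least $d_x$ parameters, and the learner sees one value per round.

This paper asks what regret is achievable in that case, with no limit on computation. We keep the feedback model, the DAC benchmark, and the requirement that the bound be free of $d_x$.

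### 1.1 Our Contributions

- We prove **$T^{2/3+o(1)}$ regret for every contracting analytic system** with analytic, possibly nonconvex costs (Theorem 5). The comparator is the globally best DAC policy.
- We prove a **lower bound that matches the second-order term** up to the constant in its exponent. The rate $\widetilde O(T^{2/3})$ of [11] therefore does not extend verbatim.
- Both bounds track the gain $\kappa$ of the policy class and reveal a **threshold at $\kappa\asymp\sqrt{\log T}$**, where the exponent rises above $2/3$. In [11] the dependence on the gain is polynomial.
- We show that **no finite order of smoothness gives regret $T^{1-c}$**, and identify the rate that replaces it (Theorem 6).

### 1.2 Exploring with Large Noise

The algorithm of [11] adds polynomially small noise to the actions and estimates a gradient. Without convexity, we need estimates for distant policies as well. Three observations provide them.

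1. Gaussian noise of size $\sigma$ on every policy parameter moves each action by about $\sigma$, in any dimension. One such probe can be reweighted to any policy of gain $\kappa$, at a variance cost of $\exp(O(\kappa^2/\sigma^2))$.
2. Reweighting estimates the cost of a noisy version of the policy. For bounded noise, that cost is analytic in the noise level. We can extrapolate it to zero from levels above $a$, with error $1/T$, at a cost of $\exp(O(a\log T))$.
3. The cost depends on about $\log T$ recent actions. Truncating the noise at $a\approx\sigma\sqrt{\log\log T}$ therefore discards little probability.

Balancing the two costs gives the rate in the abstract. The lower bound shows that even the $\log\log T$ from the third step is necessary.

### 1.3 Related Work

**Bandit linear control.** Gradu et al. [12] and Cassel and Koren [5] gave the first guarantees, and [11], the closest work to ours, removed their dependence on $d_x$. For strongly convex smooth costs, $\widetilde O(\sqrt T)$ regret is achievable with dimension-dependent constants [18, 19]. Saha et al. [16] identify the dimension-free rate for convex losses of a scalar action without dynamics. Xu [20] treats general policy classes, with known linear dynamics and full cost feedback.

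**Online nonlinear control.** Lin et al. [15] study contracting nonlinear systems with derivative feedback. They bound policy regret when the surrogate costs are convex, and otherwise bound a local regret that measures stationarity. Li et al. [14] obtain $\widetilde O(N^{1/3}T^{2/3})$ bandit regret against $N$ controllers, which is exponential in $d_x$ for a net of DAC policies. Bhatia and Sridharan [4] give minimax bounds under full information. We know of no earlier dimension-free bandit guarantee against the best DAC policy for a general class of nonlinear systems.

**Techniques we borrow.** Dimension-free Gaussian perturbation of parameters is familiar from PAC-Bayes margin bounds [13]. Extrapolation to zero noise is the idea behind SIMEX [8], and is related to higher-order smoothing in zeroth-order optimization [2]. We use blocks with a randomly placed probe [1], experts indexed by their mistakes [3], and a tree of exponential-weights learners [6, 10]. The analytic lower bound uses the multi-scale random walk of Dekel et al. [9]. The finite-smoothness lower bound uses the classical hidden-bump argument. What is new is the estimator that combines these tools and the system that matches its variance.

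### 1.4 Paper Outline

Section 2 gives the setting and Section 3 builds the estimator. Section 4 states the algorithm and the main theorems, and Section 5 describes the hard instances. Appendix A lists notation, and Appendices B–D contain the proofs.

## 2 Setting and Preliminaries

Fix the control dimension $m=d_u$, a contraction rate $\rho\in(0,1)$ and a constant $L\ge1$. For a gain $\kappa\ge1$, put $R=L^2\kappa/(1-\rho)$ and $U=R+2$. Actions lie in $\mathcal U=[-U,U]^m$, and the state evolves as
$$x_{t+1}=f_t(x_t,u_t)+w_t,\qquad x_1=0,\qquad \|w_t\|\le1 .$$
A base policy, if there is one, is absorbed into $f_t$.

After playing $u_t$, the learner sees the cost $c_t(x_t,u_t)$, the next state, and a pseudo-disturbance $\hat w_t=\mathcal Tw_t$. The matrix $\mathcal T$ is unknown and satisfies $\|\mathcal T\|,\|\mathcal T^{-1}\|\le L$. This is the form of signal assumed in the main theorem of [11]. For nonlinear systems, their simulator-based signal supplies it when the simulator is exact.

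The sequence $(f_t,c_t,w_t)$ is fixed in advance. An instance has **order $s$** if there is a convex set $\mathcal X\ni0$ such that, on $\mathcal X\times\mathcal U$:

1. $f_t(x,u)+w_t\in\mathcal X$ and $|c_t|\le1$;
2. $\|D_xf_t\|\le\rho$;
3. $\|D^jf_t\|,\|D^jc_t\|\le j!\,L^j$ for all integers $1\le j\le s$.

Derivatives are measured in Euclidean operator norm. We call instances of order $\infty$ **analytic**. For example, $f(x,u)=\tanh(Ax+Bu)$ with $\|A\|\le\rho$ and $\|B\|\le1$ satisfies the derivative bounds with $L$ independent of $d_x$.

A DAC policy plays $u^M_t=\sum_{i<t}M_iw_{t-i}$, where $\|M_i\|\le\kappa\rho^{i-1}$. Regret is
$$\mathbb E\sum_{t=1}^Tc_t(x_t,u_t)-\min_M\sum_{t=1}^Tc_t(x^M_t,u^M_t).$$
Let $\mathfrak R_s(T)$ be the supremum over $d_x$ of the minimax regret on instances of order $s$.

Write $\ell=\ln T$, assume $1\le\kappa\le\sqrt\ell$, and define
$$\boxed{H=\big(\kappa^2\ell^2\ln(4\ell/\kappa^2)\big)^{1/3}.}$$
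Then $\max(\kappa^2,\ell^{2/3})\le H\le2\ell$, so any polynomial in $\ell$ is $e^{O(H)}$. Unless stated otherwise, constants depend only on $(m,\rho,L)$, and $T$ exceeds a threshold depending only on these.

It is convenient to use the observable features
$$z_t=L^{-1}\sqrt{1-\rho}\,\big(\rho^{(i-1)/2}\hat w_{t-i}\big)_{1\le i\le T},$$
with $\hat w_j=0$ for $j\le0$. They satisfy $\|z_t\|\le1$. Every DAC policy has the form $u_t=\Theta z_t$, where $\Theta$ has blocks $L(1-\rho)^{-1/2}\rho^{-(i-1)/2}M_i\mathcal T^{-1}$. Each row of $\Theta$ has norm at most $R$.

## 3 Estimating Every Policy from One Probe

### 3.1 Window Costs

The *window* of round $t$ consists of rounds $t-h+1,\dots,t$. For $v\in\mathcal U^h$, let $F_t(v)$ be the cost at time $t$ when $v$ is played in the window and zero is played before it.

**Lemma 1.** *For instances of order at least one, $F_t$ is $O(1)$-Lipschitz in $\|\cdot\|_\infty$. Any action sequence ending in $v$ has cost $F_t(v)+O(U\rho^h)$ at time $t$.*

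*For analytic instances, there is a constant $r\in(0,1]$ with the following property. If $\|v\|_\infty\le R+1$ and $\|\zeta\|_\infty\le1$, then*
$$F_t(v+\lambda\zeta)=\sum_{j\ge0}\phi_j\lambda^j\quad\text{for real }|\lambda|<r,\qquad |\phi_j|\le2r^{-j}.$$

For the rest of this section, the instance is analytic and $h=\lceil2\ell/\ln(1/\rho)\rceil$, so the window error is at most $1/T$. We also assume $H\le c_0\ell$ for a small constant $c_0\le r/(3e)$. Otherwise the upper bound we are after is trivial.

### 3.2 Extrapolation to Zero Noise

**Lemma 2.** *Let $N=\lceil\ell\rceil$. There are levels $\lambda_0,\dots,\lambda_N\in[H/\ell,\,r/e]$ and weights $\alpha_i$ with $\sum_i|\alpha_i|\le e^{O(H)}$ such that*
$$\Big|\sum_i\alpha_iG(\lambda_i)-G(0)\Big|\le1/T$$
*for every even power series $G$ whose $j$-th coefficient has modulus at most $2r^{-j}$.*

### 3.3 The Estimator

Set $\tau=1+2\sqrt{\ln(4\ell/\kappa^2)}$. A **probe** of the window of round $t$ proceeds as follows. Draw $i$ uniformly from $\{0,\dots,N\}$ and put $\sigma=\lambda_i/\tau$. Draw a matrix $\Xi$ and vectors $n_j$ with independent standard normal entries. In each round $j$ of the window, play $\sigma g_j$ clipped to $\mathcal U$, where
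$$g_j=\Xi z_j+n_j .$$
Record the cost $Y$ of round $t$.

Let $Z$ be the matrix whose rows are the features in the window. The stacked vector $g$ is $\mathcal N(0,\Sigma)$, with $\Sigma=(ZZ^\top+I_h)\otimes I_m$. Define
$$\|v\|_*^2=v^\top\Sigma^{-1}v,\qquad \Lambda(v)=\exp\Big(\frac{v^\top\Sigma^{-1}g}{\sigma}-\frac{\|v\|_*^2}{2\sigma^2}\Big).$$
Let $\psi(y)=\min\{1,(\tau-\|y\|_\infty)_+\}$ and $\bar\psi=\mathbb E\psi(g)$. Since $\|g\|_*^2$ is chi-squared with $O(\ell)$ degrees of freedom, there is a constant $C_1$ with $\Pr(\|g\|_*^2>C_1\ell)\le T^{-2}$. The estimator is
$$\boxed{\widehat F(v)=(N+1)\,\alpha_i\,Y\;\frac{\psi(g-v/\sigma)}{\bar\psi}\;\Lambda(v)\;\mathbf 1\{\|g\|_*^2\le C_1\ell\}.}$$

Call $v$ *regular* if $\|v\|_\infty\le R+1$ and $\|v\|_*\le\sqrt mR+1$. The state dimension drops out because
$$(Z\theta)^\top(ZZ^\top+I)^{-1}Z\theta\le\|\theta\|^2\qquad\text{and}\qquad\|v\|_*\le\|v\|_2. \tag{1}$$
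In particular, every window of a DAC policy is regular.

**Lemma 3.** *Condition on everything before the probe. For regular $v$ and $v'$:*

1. $|\mathbb E\widehat F(v)-F_t(v)|\le e^{O(H)}/T$.
2. *$\mathbb E\widehat F(v)^2$ and $\mathbb E\Lambda(v)^2$ are at most $e^{O(H)}$, and $|\widehat F(v)|\le e^{O(\sqrt{H\ell})}$.*
3. *If $\|v'-v\|_\infty\le12\ell^{-2}$, then $|\widehat F(v')-\widehat F(v)|\le e^{O(H)}\Lambda(v)\|v'-v\|_\infty$.*

## 4 Algorithm and Main Theorems

We first replace the policy class by finitely many experts. An expert in $\mathcal E_\delta$ is a list of at most $mR^2/\delta^2$ instructions of the form (round, row, sign). It maintains a matrix, initially zero. At round $t$ it executes, in order, its instructions for that round. Each one adds $\pm\delta z_t$ to the named row and projects that row onto the ball of radius $R$. The expert then outputs its matrix times $z_t$.

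**Lemma 4.** *We have $\ln|\mathcal E_\delta|\le mR^2\delta^{-2}\ln(2mT+1)$. For every instance and DAC policy, some expert in $\mathcal E_\delta$ is within $\delta$ of the policy's action, in $\|\cdot\|_\infty$, at every round.*

Let $\delta_j=2^{-j}\ell^{-2}$ for $0\le j\le J=\lceil\log_2T\rceil$. Form the tree whose leaves are the sequences $e=(e_0,\dots,e_J)$ with $e_j\in\mathcal E_{\delta_j}$.

The action of a leaf is computed in stages. Start from the output of $e_0$. For $j=1,\dots,J$, move to the projection of the output of $e_j$ onto the cube of radius $3\delta_j$ around the current point. Let $v_t(e)$ collect the leaf's actions in the window of round $t$.

> **Algorithm 1.** Put $B=\lceil T^{1/3}\rceil$ and $n=\lfloor T/B\rfloor$. Each internal node runs exponential weights over its children. The root uses rate $n^{-1/2}$. Nodes that choose $e_j$ for $j\ge1$ use rate $\delta_j^{-2}n^{-1/2}$.
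>
> For each block $b=1,\dots,n$ of $B$ rounds:
>
> 1. Sample a leaf by descending from the root.
> 2. Draw $t_b$ uniformly among the rounds whose window lies in the block.
> 3. Probe the window of $t_b$, and follow the leaf in the rest of the block.
> 4. Give each leaf $e$ the loss $\widehat\Phi_b(e)=\widehat F(v_{t_b}(e))$. Use $0$ instead if $e_0$ has an instruction in that window.
> 5. Give each internal node the average loss of its children under its current weights. Then update all weights.
>
> Play zero in any remaining rounds.

The algorithm uses only the costs and the pseudo-disturbances.

**Theorem 5 (Analytic systems).** *There are constants $c,C>0$ such that, for all large $T$ and all $1\le\kappa\le\sqrt{\ln T}$,*
$$T^{2/3}e^{cH}\le\mathfrak R_\infty(T)\le T^{2/3}e^{CH}.$$
*The lower bound holds even if the costs are convex quadratics and the learner knows the dynamics and all disturbances in advance.*

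For fixed $\kappa$, this is the rate in the abstract. In the stated range, the regret is $T^{2/3+o(1)}$ exactly when $\kappa=o(\sqrt{\ln T})$. Taking $\kappa=\sqrt{\ln T}$ rules out any bound of the form $\mathrm{poly}(\kappa)\,T^{2/3+o(1)}$.

**Theorem 6 (Finite smoothness).** *Fix $\kappa$ and a finite order $s\ge1$. There are constants $c,C>0$, which may also depend on $s$ and $\kappa$, such that for all large $T$,*
$$Te^{-C\sqrt{\ln T}}\le\mathfrak R_s(T)\le Te^{-c\sqrt{\ln T}}.$$
*The lower bound holds for a known time-invariant system of dimension $O(\sqrt{\ln T})$ that is linear except for one quadratic coordinate, with a time-invariant convex cost.*

## 5 Hard Instances

Both constructions use only the first control coordinate and take $\mathcal T=I$. Each has a block of *context* coordinates, which $f_t$ maps to zero and the disturbance refills.

### 5.1 An Analytic System That Computes Characters

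We make $K=e^{\Theta(H)}$ policies drive a register to $K$ orthogonal states. One hidden state is slightly rewarded, and moving between the states is penalized.

**Parameters.** Let $\beta=\rho/4$ and $Q=\lceil\beta^{-6}\rceil$. For a small constant $c_1$, put
$$q=\Big\lceil\frac{\ln(4\ell/\kappa^2)}{4\ln Q}\Big\rceil,\qquad p=\Big\lfloor\frac{c_1H}{q}\Big\rfloor,\qquad d=pq,\qquad k=pQ^q,\qquad K=Q^d,$$
$$\delta=\frac{\kappa}{2Q^2\sqrt{qd}},\qquad\omega=\frac{2\pi}{Q\delta},\qquad\gamma=\beta^{5d},\qquad\varepsilon=\ell^{-3}\Big(\frac{\gamma K}{T}\Big)^{1/3}.$$
Write $a_t=u_t/\delta$ for the rescaled action and $\mathcal Q=\{0,\dots,Q-1\}$.

**Contexts.** Split $d$ coordinates into $p$ groups of size $q$. For each group, list the $Q^q$ vectors of $\mathcal Q^d$ supported on it. This gives a list of $k$ vectors. Let $\nu_t$ cycle through this list in odd rounds, and through the standard basis of $\mathbb R^d$ in even rounds.

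The context part of $w_{t-1}$ is $\nu_t/(2Q\sqrt q)$, which has norm at most $1/2$. For $\chi\in\mathcal Q^d$, *policy $\chi$* has $M_1=2Q\sqrt q\,\delta\chi^\top$ on the context block and is zero elsewhere. It satisfies $\|M_1\|\le\kappa$ and plays $a_t=\langle\nu_t,\chi\rangle$ for $t\ge2$.

Divide time into epochs $0,\dots,n$ of $2k$ rounds, where now $n=\lfloor(T-1)/(2k)\rfloor-1$. Each $\mu\in\mathcal Q^d$ is a sum of $p$ list entries, one from each group. Call the corresponding $p$ rounds of every epoch *active for $\mu$*.

**Dynamics.** Besides the context, the state has three parts.

- A shift register $y\in\mathbb R^{2d}$ evolves by $y^+=\beta(u,y_1,\dots,y_{2d-1})$.
- A scalar evolves by $y_0^+=\beta e^{-2\pi/\delta}\sin^2(\pi u/\delta)$.
- A register $\xi\in\mathbb C^K$ evolves by $\xi_\mu^+=\beta e^{-\omega}e^{\mathrm i\omega u}\xi_\mu$ in rounds active for $\mu$, and by $\xi_\mu^+=\beta\xi_\mu$ otherwise. In the last round of each epoch, $f_t$ instead sets $\xi$ to zero and the disturbance injects $\frac12K^{-1/2}\mathbf 1$.

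In the last round of epoch $j\ge1$, the register equals $A\Psi_j$, where
$$A=\tfrac12\beta^{2k-1}e^{-p\omega},\qquad (\Psi_j)_\mu=K^{-1/2}\exp\Big(\frac{2\pi\mathrm i}{Q}\sum_{t\text{ active for }\mu}a_t\Big),$$
and the sum runs over that epoch. Under policy $\chi$, the vector $\Psi_j$ is the character $\Psi^\chi=K^{-1/2}(e^{2\pi\mathrm i\langle\mu,\chi\rangle/Q})_\mu$. These $K$ vectors are orthonormal.

**Costs.** For $t>2d$, let $\theta_t\in\mathbb R^d$ have as its $i$-th entry the rescaled action in the latest even round before $t$ that showed the $i$-th basis vector. This is a linear function of $y$. The cost has three terms:

1. $\gamma\sin^2(\pi a_{t-1})$ in every round $t\ge2$, read linearly from $y_0$;
2. $\gamma(a_t-\langle\nu_t,\theta_t\rangle)^2$ in epochs $1,\dots,n$;
3. $W_j-\varepsilon\operatorname{Re}\langle\Psi_j,\Psi^\chi\rangle$ in the last round of epoch $j\in\{1,\dots,n\}$, read affinely from $\xi$.

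Here $\chi$ is hidden, and $W$ is the walk of [9]. That is, $W_0=0$ and $W_j-W_{j^-}$ are independent $\mathcal N(0,\ell^{-4})$ variables, where $j^-$ is $j$ with its lowest binary one removed. Every policy $\chi$ pays nothing in the first two terms.

### 5.2 One Quadratic Coordinate

For Theorem 6, reset the parameters to $k=\lceil\sqrt{2\log_2T}\rceil$ and $\beta=\rho/(4U)$. The disturbances cycle through the standard basis of a $k$-dimensional context block. The remaining coordinates evolve by
$$y^+=\beta(u,y_1,\dots,y_{k-1}),\qquad y_0^+=\|y^+\|^2 .$$
The cost is
$$c(y,y_0)=\tfrac14(\|y\|^2-y_0)-\varepsilon\,\varphi\big((y-y^\chi)/\varrho\big),$$
where $\varphi$ is a bump function and $y^\chi$ is hidden. The first term vanishes on every reachable state, yet it supplies enough curvature to make the cost convex.

## 6 Conclusion

The dimension-free exponent $2/3$ of [11] holds for all contracting analytic systems, with or without convexity. The price is the factor $e^{\Theta(H)}$, and finite smoothness is not enough for any exponent below one.

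These results are statistical and asymptotic. Algorithm 1 takes exponential time, and the constants in the two exponents are not matched. We also assume an oblivious adversary and an exact pseudo-disturbance. Efficient algorithms, inexact simulators, and classes between finite smoothness and analyticity are left open.

## A Notation

| Symbol | Meaning |
|---|---|
| $m,\rho,L$ | control dimension, contraction rate, regularity constant |
| $\kappa,R,U$ | policy gain, row-norm bound, action bound |
| $\ell,H$ | $\ln T$ and the second-order exponent |
| $z_t$ | pseudo-disturbance features |
| $h,F_t,\widehat F$ | window length, window cost, its estimate |
| $\mathcal E_\delta$ | experts of accuracy $\delta$ |
| $\Psi_j,\Psi^\chi$ | normalized register and its value under policy $\chi$ |

## B Estimator Proofs

### B.1 Proof of Lemma 1

Since $\mathcal X\times\mathcal U$ is convex, the difference of two trajectories satisfies $\|\Delta x_{j+1}\|\le\rho\|\Delta x_j\|+L\|\Delta u_j\|$. The costs are $L$-Lipschitz. Summing the geometric series gives the first two claims.

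For the last claim, expand each $f_j$, and $c_t$, in a Taylor series around the trajectory that defines $F_t(v)$. At a real displacement $\Delta$ that stays in $\mathcal X\times\mathcal U$, the remainder of order $i$ is at most $(L\|\Delta\|)^i$. So the series represents the function when $\|\Delta\|<1/L$. At a complex displacement, splitting into real and imaginary parts bounds the term of degree $i$ by $(\sqrt2L\|\Delta\|)^i$. Linear terms keep their real operator norms.

Put $b=(1-\rho)/(16L^2)$ and $r=(1-\rho)b/(2L\sqrt m)$. Run the Taylor series as a recursion, with action displacements $\lambda\zeta_j$ for complex $|\lambda|\le r$. Suppose $\|\Delta x_j\|\le b$. Then the joint displacement has norm at most $\sqrt2b$, and
$$\|\Delta x_{j+1}\|\le\rho b+L\sqrt m\,r+\sum_{i\ge2}(2Lb)^i\le\rho b+\tfrac12(1-\rho)b+8L^2b^2=b .$$
By induction, the final cost is holomorphic in $|\lambda|<r$, has modulus at most $1+\sum_{i\ge1}(2Lb)^i\le2$, and equals $F_t(v+\lambda\zeta)$ for real $\lambda$. Cauchy's estimate bounds its coefficients. ∎

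### B.2 Proof of Lemma 2

Let $a=H/\ell$ and $b=r/e$, so that $a\le b/3$. Let $\lambda_i^2$ be the image of $\cos(i\pi/N)$ under the affine map $[-1,1]\to[a^2,b^2]$. Let $\alpha_i$ be the Lagrange weights for evaluation at $0$ from these nodes. The rule is exact for even polynomials in $\lambda$ of degree at most $2N$.

Since $0$ lies outside $[a^2,b^2]$, the weights alternate in sign. So do the values $\pm1$ of the Chebyshev polynomial $T_N$ at the points $\cos(i\pi/N)$. Hence
$$\sum_i|\alpha_i|=T_N\Big(\frac{b^2+a^2}{b^2-a^2}\Big)\le\Big(\frac{b+a}{b-a}\Big)^N\le(1+3a/b)^N .$$
This is at most both $2^N$ and $e^{O(H)}$. On $[0,b]$, the terms of $G$ of degree above $2N$ sum to at most $2\sum_{j>N}e^{-2j}\le e^{-2N}$ in modulus. The error is therefore at most $2^Ne^{-2N}\le1/T$. ∎

### B.3 Proof of Lemma 3

Šidák's inequality [17] states that a centered Gaussian vector satisfies $\Pr(\|g\|_\infty\le x)\ge\prod_j\Pr(|g^{(j)}|\le x)$. Each coordinate of our $g$ has variance at most $2$, so it exceeds $\tau-1$ in modulus with probability at most $\kappa^2/(2\ell)$. Thus $\bar\psi\ge e^{-mh\kappa^2/\ell}\ge e^{-O(H)}$.

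Together with Lemma 2 and the definition of $H$, this gives
$$\frac{(N+1)|\alpha_i|}{\bar\psi}\le e^{O(H)},\qquad \frac{\kappa^2}{\sigma^2}\le\frac{\kappa^2\tau^2\ell^2}{H^2}=O(H). \tag{2}$$
Note also that $\|v\|_*=O(\kappa)$ for regular $v$.

*Part 2.* Given $i$, we have $\mathbb E\Lambda(v)^2=\exp(\|v\|_*^2/\sigma^2)\le e^{O(H)}$. On the event $\|g\|_*^2\le C_1\ell$, Cauchy–Schwarz gives $\Lambda(v)\le e^{O(\sqrt{H\ell})}$. The claims about $\widehat F$ follow from (2), $|Y|\le1$ and $H\le\ell$.

*Part 1.* By Cauchy–Schwarz, dropping the indicator changes the mean by at most $e^{O(H)}/T$. If $\psi(g-v/\sigma)>0$, then $\|\sigma g-v\|_\infty\le\lambda_i\le1$, so the probe was not clipped. We may therefore replace $Y$ by $F_t(\sigma g)$, at a further error of $e^{O(H)}/T$.

The factor $\Lambda(v)$ is the density of $\mathcal N(v/\sigma,\Sigma)$ with respect to $\mathcal N(0,\Sigma)$. The remaining mean is thus $\sum_i\alpha_iG(\lambda_i)$, where
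$$G(\lambda)=\mathbb E\big[F_t(v+\lambda g/\tau)\,\psi(g)\big]/\bar\psi .$$
This function is even by symmetry, and $G(0)=F_t(v)$. On the support of $\psi$ we have $\|g/\tau\|_\infty\le1$, so Lemma 1 bounds the coefficients of $G$. Now apply Lemma 2.

*Part 3.* We may assume $\|g\|_*^2\le C_1\ell$. By (1) and (2),
$$\Big|\ln\frac{\Lambda(v')}{\Lambda(v)}\Big|\le\|v'-v\|_*\Big(\frac{\|g\|_*}{\sigma}+\frac{\|v\|_*+\|v'\|_*}{2\sigma^2}\Big)\le O(\ell^{3/2})\,\|v'-v\|_\infty\le1 .$$
The factor $\psi$ lies in $[0,1]$ and changes by at most $\|v'-v\|_\infty/\sigma$. Combining these bounds with (2) proves the claim. ∎

## C Upper Bounds

### C.1 Proof of the Upper Bound in Theorem 5

If $H>c_0\ell$, the trivial bound $2T$ suffices. Assume $H\le c_0\ell$ and run Algorithm 1.

We use two standard bounds for exponential weights with rate $\eta$ over $S$ options [7]. For arbitrary real losses, the regret is at most
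$$\frac{\ln S}{\eta}+\frac\eta8\sum_b(\text{range of the losses in step }b)^2. \tag{3}$$
If all losses have modulus at most $1/\eta$, it is also at most
$$\frac{\ln S}{\eta}+\eta\sum_b(\text{mean squared loss under the weights of step }b). \tag{4}$$

**The comparator leaf.** Apply Lemma 4 to the best DAC policy at each accuracy $\delta_j$, obtaining a leaf $e^*$. It depends only on the instance. The outputs of $e_j^*$ and $e_{j-1}^*$ differ by at most $3\delta_j$, so the projections do not move them. Hence $e^*$ follows the policy to within $\delta_J\le1/T$.

**Reduction to blocks.** Let $\Phi_b(e)$ be the average of $F_t(v_t(e))$ over the possible values $t$ of $t_b$. Only $O(h)$ rounds of a block have a window that meets the probe or leaves the block. By Lemma 1, a learner following $e$ pays $B\Phi_b(e)+O(h)$ in block $b$, and the comparator pays $B\Phi_b(e^*)+O(h)$.

Every leaf stays within $3\delta_0$ of its first expert $e_0$. If $e_0$ has no instruction in a window, its matrix is constant there, and (1) shows that the leaf's window is regular. At most $hmR^2\delta_0^{-2}\le e^{O(H)}$ windows contain an instruction of $e_0$. Part 1 of Lemma 3 therefore gives, for every leaf,
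$$\big|\mathbb E[\widehat\Phi_b(e)\mid\text{earlier blocks}]-\Phi_b(e)\big|\le e^{O(H)}/B .$$
The weights are determined by earlier blocks, so
$$\text{Regret}\le B\;\mathbb E\sum_b\big(\widehat\Phi_b(\text{root})-\widehat\Phi_b(e^*)\big)+ne^{O(H)}+2B. \tag{5}$$
The sum telescopes into the regrets of the $J+1$ nodes on the path to $e^*$, each measured against its child on that path.

**The root.** For $c_0$ small enough, Part 2 of Lemma 3 bounds every loss by $\sqrt n$. So (4) applies. By Jensen's inequality and the second-moment bound, the expected regret is at most $\sqrt n\,(\ln|\mathcal E_{\delta_0}|+e^{O(H)})\le\sqrt n\,e^{O(H)}$.

**The other nodes.** Consider the node on the path that chooses $e_j$, with $j\ge1$. All leaves below it share $e_0^*$, and their actions are within $2\sum_{i\ge j}3\delta_i\le12\delta_j$ of those of $e^*$. Either all their losses are zero, or Part 3 of Lemma 3 bounds the range by $\delta_je^{O(H)}\Lambda(v_{t_b}(e^*))$. By (3) and Lemma 4, the expected regret is at most
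$$\sqrt n\,\delta_j^2\ln|\mathcal E_{\delta_j}|+\delta_j^{-2}n^{-1/2}\cdot n\,\delta_j^2e^{O(H)}\le\sqrt n\,e^{O(H)} .$$

Since $J=O(\ell)$, substituting into (5) gives $(B\sqrt n+n)e^{O(H)}\le T^{2/3}e^{O(H)}$. ∎

### C.2 Proof of the Upper Bound in Theorem 6

Let $\delta=e^{-c'\sqrt\ell}$ and $h=\lceil\ln(1/\delta)/\ln(1/\rho)\rceil$. Take a grid $\mathcal G$ of $\mathcal U^h$ with accuracy $\delta$. For a small constant $c'$, we have $|\mathcal G|\le(O(1)/\delta)^{mh}\le T^{1/10}$.

Use the same blocks, with one exponential-weights learner over $\mathcal E_\delta$. A probe now plays a uniformly random grid point. An expert receives loss $|\mathcal G|Y$ if its window rounds to that point, and zero otherwise. By Lemma 1 the bias is $O(\delta)$. By Lemma 4 and (3) with the best rate, the regret is
$$O\big(\delta T+nh+B|\mathcal G|\sqrt{n\ell}/\delta\big)=O(\delta T).\qquad∎$$

### C.3 Proof of Lemma 4

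There are $2mT$ possible instructions. Padding lists with a blank symbol gives the count.

Let $\theta$ be a row of the policy and $\vartheta$ the expert's current row. While $|\langle\theta-\vartheta,z_t\rangle|>\delta$, issue an instruction with the sign of this error. It lowers $\|\theta-\vartheta\|^2$ by at least $\delta^2$, and projection cannot increase that distance. Each row therefore needs at most $R^2/\delta^2$ instructions. ∎

## D Lower Bounds

### D.1 Proof of the Lower Bound in Theorem 5

We use the instance of Section 5.1. Let $\gamma P$ be the learner's total cost from the first two terms. Two supporting claims are proved in Appendix D.3.

**Lemma 7.** *For $c_1$ small enough, $c_1H/2\le d\le k=O(\ell)$ and $\gamma K\ge e^d$. If $\max_j|W_j|\le1/2$, the instance is analytic and has convex quadratic costs. The same holds with $\varepsilon$ replaced by zero.*

**Lemma 8.** *Set $\Psi_0=0$. Every action sequence satisfies*
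$$\sum_{j=1}^n\|\Psi_j-\Psi_{j^-}\|^2\le O(\ell^3)(1+P).$$

Suppose a learner has regret at most $\mathcal R$ on all these analytic instances. Each $W_j$ is a sum of at most $2\ell$ increments, so $\max_j|W_j|>1/2$ has probability at most $T^{-2}$. We run the learner with the untruncated walk and discard this event when bounding regret.

Let $\mathbb P_\chi$ be the law of the interaction with hidden value $\chi$, and let $\mathbb P_\varnothing$ be its law with $\varepsilon$ replaced by zero. In the latter case the zero policy pays no penalty, so the learner's regret is at least $\gamma P$. Since $\gamma P\le T$ always,
$$\mathbb E_\varnothing P\le(\mathcal R+1)/\gamma .$$

Put $V_j^\chi=\operatorname{Re}\langle\Psi_j,\Psi^\chi\rangle$. The states and penalties are functions of the learner's own actions. Its only informative observations are $O_j=W_j-\varepsilon V_j^\chi$, with $O_0=0$. Given the past, $O_j-O_{j^-}$ is Gaussian with mean $-\varepsilon(V_j^\chi-V_{j^-}^\chi)$ and variance $\ell^{-4}$. The chain rule, Bessel's inequality and Lemma 8 give
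$$\frac1K\sum_\chi\mathrm{KL}(\mathbb P_\varnothing\,\|\,\mathbb P_\chi)\le\frac{\varepsilon^2\ell^4}{2K}\,\mathbb E_\varnothing\sum_j\|\Psi_j-\Psi_{j^-}\|^2\le\frac{O(\ell^7)\,\varepsilon^2(\mathcal R+2)}{\gamma K}.$$

If $\mathcal R+2>\varepsilon T$, then $\mathcal R\ge\varepsilon n/2$. Otherwise the right side is $O(\ell^{-2})$, by the choice of $\varepsilon$. In that case let $\bar V^\chi=\frac1n\sum_jV_j^\chi\in[-1,1]$. Orthonormality gives $\frac1K\sum_\chi\bar V^\chi\le K^{-1/2}$ for every action sequence. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_\chi\mathbb E_\chi\bar V^\chi\le K^{-1/2}+O(1/\ell)=o(1).$$
Regret against policy $\chi$ is at least $\varepsilon n(1-\bar V^\chi)$. Discarding the exceptional event loses at most $2\varepsilon nT^{-2}$, so again $\mathcal R\ge\varepsilon n/2$.

Finally, Lemma 7 gives
$$\mathcal R\ge\varepsilon n/2\ge\Omega(\ell^{-4})\,T^{2/3}e^{d/3}\ge T^{2/3}e^{cH}.\qquad∎$$

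### D.2 Proof of the Lower Bound in Theorem 6

Increasing $s$ shrinks the class, so assume $s\ge2$. Use the system of Section 5.2. Let $\mathcal X$ be the product of the unit context ball, $\{\|y\|\le1/2\}$ and $\{0\le y_0\le1/4\}$. This set is invariant. On it, $\|Df\|\le2\beta\le\rho$ and $\|D^2f\|\le2\beta^2$, and higher derivatives vanish.

Let $\chi$ be uniform on $\{j2^{-k}/\sqrt k:1\le j\le2^k\}^k$. This set has $2^{k^2}\ge T^2$ points, each of norm at most one. The policy $M_1=\chi^\top$ brings the register to
$$y^\chi=(\beta\chi_k,\beta^2\chi_{k-1},\dots,\beta^k\chi_1)$$
at least $T/k-2$ times. The open balls of radius $\varrho=\beta^k2^{-k}/(2\sqrt k)$ around these points are disjoint.

Take $\varphi(y)=\varphi_0(\|y\|^2)$, where $\varphi_0$ is a fixed smooth function with values in $[0,1]$ that equals one at zero and vanishes on $[1,\infty)$. The derivatives of $\varphi$ have bounds independent of $k$. Set $\varepsilon=c_s\varrho^s$, with $c_s$ small enough that the bump term and its first $s$ derivatives are at most $1/4$. The cost is then convex, and the instance has order $s$.

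On reachable states, the cost lies in $[-\varepsilon,0]$ and vanishes outside the ball around $y^\chi$. Fix the learner's random seed and feed it zero costs. It enters at most $T$ of the balls. For every other $\chi$, this is also its true trajectory. It therefore receives a nonzero cost with probability at most $1/T$, and its expected total cost is at least $-\varepsilon$.

The regret averaged over $\chi$ is at least $\varepsilon(T/k-3)=Te^{-O(\sqrt\ell)}$. ∎

### D.3 Proofs of Supporting Claims

**Proof of Lemma 7.** We have $q=O(\ln\ell)$ and $H\ge\ell^{2/3}$. So $c_1H/2\le d\le c_1H$ and $1/\delta=o(d)$. Also $d\le k$ and $\gamma K\ge\beta^{-d}\ge e^d$.

Write $X=\ell/\kappa^2\ge1$, so that $H=\ell(\ln(4X)/X)^{1/3}$. With constants independent of $c_1$,
$$k\le c_1HQ(4X)^{1/4}=O(c_1\ell),\qquad p\omega=\frac{4\pi Qd^{3/2}}{\kappa\sqrt q}=O(c_1^{3/2}\ell),\qquad\ln K=O(c_1\ell).$$
Choose $c_1$ so that $A\ge T^{-1/5}$ and $K\le T^{1/4}$. Then $\varepsilon\le T^{-1/4}$.

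Let $\mathcal X$ be the product of the unit context ball with the sets
$$|y_i|\le\beta^iU\quad(1\le i\le2d),\qquad0\le y_0\le\beta e^{-2\pi/\delta},\qquad\|\xi\|\le1/2 .$$
It is convex and invariant, and $\|w_t\|\le1$. The derivative $D_xf_t$ is block diagonal with norm at most $\beta$.

For the remaining derivatives we use $e^{-x}x^j\le j!$. The register update has the form $S(u)\xi$, with $S$ diagonal and $\|S^{(j)}(u)\|\le\beta j!$. Its $j$-th derivative in $(\xi,u)$ has norm at most $\beta j!+j\beta(j-1)!=2\beta j!$. The other two parts contribute at most $\beta j!$ each. Hence $\|D^jf_t\|\le4\beta j!\le j!$.

Before multiplication by $\gamma$, the first cost term is linear with coefficient $e^{o(d)}$. The second is the square of a linear form of norm at most $\mathrm{poly}(\ell)\beta^{-2d}$. After multiplication by $\gamma=\beta^{5d}$, both have values and derivatives that are $o(1)$ on $\mathcal X\times\mathcal U$. The third term is affine, with slope $\varepsilon/A=o(1)$ and constant term $W_j$. All conditions therefore hold when $\max_j|W_j|\le1/2$. ∎

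**Proof of Lemma 8.** Round each $a_t$ to a nearest integer $\bar a_t$. Let $r_t=a_t-\bar a_t$, and let $\bar\theta_t$ be the corresponding rounding of $\theta_t$. Since $r_t^2\le\sin^2(\pi a_t)$, the sum of $r_t^2$ over epochs $0,\dots,n$ is at most $P$.

Call a round of epochs $1,\dots,n$ a *break* if $\bar a_t\ne\langle\nu_t,\bar\theta_t\rangle$. Both sides are integers, so at a break
$$1\le|a_t-\langle\nu_t,\theta_t\rangle|+Q\sum_{i=0}^{2d}|r_{t-i}| .$$
Squaring, applying Cauchy–Schwarz and summing shows that there are $O(d^2P)$ breaks.

Suppose $j^-\ge1$ and epochs $j^-,\dots,j$ contain no break. Each even round then rewrites an entry of $\bar\theta_t$ with its existing value, so $\bar\theta_t$ is constant. The rounded actions in odd rounds therefore agree between epochs $j^-$ and $j$. Corresponding phases of $\Psi_j$ and $\Psi_{j^-}$ differ by at most $2\pi\sum|r_t|$, with the sum over these two epochs. Hence
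$$\|\Psi_j-\Psi_{j^-}\|^2\le O(k)\sum r_t^2 .$$
In every other case, bound the squared distance by $4$.

The closed intervals $[j^-,j]$ have lengths that are powers of two, and those of any one length are disjoint. So each epoch, including epoch $0$, lies in at most $2\ell$ of them. The total is at most $2\ell\,(4+O(d^2P)+O(kP))\le O(\ell^3)(1+P)$. ∎
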